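# Effective Sample Size for Latent Interacting Particle Systems: Sharp Bounds, Exact Correction, and a Computational Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Twisted sequential Monte Carlo samples the posterior of an interacting particle system with the help of a learned look-ahead function. Migliorini and Smyth bound the effective sample size (ESS) of one step in terms of the global error of this function. Their bound does not tend to one as the step shrinks, and it is exponentially small in the number of sites $d$ when every site carries a fixed error. We replace the global error by the single-site score error $\eta$. For their proposal with step $\Delta$, we prove $-\log\mathrm{ESS}=O(d\Delta\eta^2+d\Delta^2)$, and both terms are attained. For local models and twists on a horizon $T$, we then construct a corrected proposal whose ESS over the whole trajectory is exactly one, at expected cost linear in $d$. It only needs $\eta\le e^{-O(T)}$, independently of $d$. This tolerance is optimal up to the constant in the exponent: unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time sampler tolerates $\eta=e^{-cT}$ for a small absolute constant $c$.

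## 1 INTRODUCTION

Epidemics on networks and fires on grids are naturally described by many coupled jump processes, observed with noise at a few times. The posterior of such an interacting particle system (IPS) is again an IPS, but its rates involve an intractable look-ahead function. Migliorini and Smyth (2026) learn an approximation of this function, the *twist*, and use it to build proposals for sequential Monte Carlo (SMC).

Their main theorem bounds the ESS of one step from below by roughly $e^{-4\varepsilon}$, where $\varepsilon$ is the largest error of the log-twist over all configurations. This leaves two difficulties. Multiplied over $T/\Delta$ steps, the bound vanishes as the grid is refined. Also, a small error at each site makes $\varepsilon$ proportional to $d$. Later guarantees for SMC with approximate look-ahead functions also depend on global errors (Appendix A).

We ask how accurate a twist must be *per site*, and obtain three results.

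- **A sharp bound for the same proposal** (Theorem 1). The loss in log-ESS is proportional to the step size and quadratic in the score error. The discretization term is linear in $d$. Whole trajectories tolerate a score error of order $d^{-1/2}$, and this order cannot be improved for that proposal.
- **An exact correction** (Theorem 2). For local models and twists, a score error below a threshold independent of $d$ can be removed completely, at linear expected cost.
- **A matching barrier** (Theorem 3). The threshold decays exponentially with $T$, and this decay is unavoidable for every polynomial-time method unless $\mathrm{NP}=\mathrm{RP}$.

## 2 BACKGROUND

### 2.1 Interacting particle systems

Let $\mathcal Z=\{1,\dots,V\}^d$ with $V\ge2$, and let $z^{i\to v}$ be $z$ with coordinate $i$ set to $v\ne z^i$. Under the prior $P$, the jump $z\to z^{i\to v}$ has rate $r_{i,t}(v\mid z)$, bounded and Lipschitz in $t\in[0,T]$. Write $\lambda_{i,t}(z)=\sum_{v\ne z^i}r_{i,t}(v\mid z)$.

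Finitely many observation times $\tau_k\in(0,T]$ carry potentials $G_k>0$. The posterior is $P^\star\propto\prod_kG_k(Z_{\tau_k})\,P$. Its look-ahead function and scores are

$$h^\star_t(z)=\mathbb E_P\Big[\prod_{\tau_k>t}G_k(Z_{\tau_k})\,\Big|\,Z_t=z\Big],\qquad s^\star_{i,t}(v,z)=\frac{h^\star_t(z^{i\to v})}{h^\star_t(z)}.$$

By Doob's transform, $P^\star$ is an IPS with rates $r^\star=rs^\star$. We denote their sum at site $i$ by $\lambda^\star_{i,t}$. Between observations, Kolmogorov's backward equation reads

$$\partial_t\log h^\star_t(z)=-\sum_j(\lambda^\star_{j,t}-\lambda_{j,t})(z).\tag{1}$$

At observations, $h^\star_{\tau_k^-}=G_kh^\star_{\tau_k}$.

### 2.2 Twisted proposals

A twist $h^\psi_t$ is right-continuous, bounded away from zero, and Lipschitz between observations. It defines $s^\psi$, $r^\psi=rs^\psi$ and $\lambda^\psi_{i,t}$ in the same way. Put $\lambda^\psi_t=\sum_i\lambda^\psi_{i,t}$.

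The time grid contains the observation times, so a step $[t,t+\Delta]$ has none in its interior. From a state $x$, the Euler proposal is $q(y)=\prod_iq_i(y^i)$, where

$$q_i(v)=\Delta\, r^\psi_{i,t}(v\mid x)\quad(v\ne x^i),\qquad q_i(x^i)=1-\Delta\lambda^\psi_{i,t}(x).$$

With $p^\star(y)=P^\star(Z_{t+\Delta}=y\mid Z_t=x)$, the incremental ESS is

$$\mathrm{ESS}_{t,\Delta}(x)=\Big(\sum_{y:\,q(y)>0}\frac{p^\star(y)^2}{q(y)}\Big)^{-1}.$$

The *path ESS* is defined in the same way from the importance weight of a whole trajectory, given its starting state.

Let $\varepsilon_t=\max_z|\log h^\star_t-\log h^\psi_t|$. Let $\delta_t=\max_z|\log h^\psi_{t^-}-\log G_k-\log h^\psi_t|$ if $t=\tau_k$, and $\delta_t=0$ otherwise. The main theorem of Migliorini and Smyth (2026) states that, for an unspecified constant $C$,

$$\mathrm{ESS}_{t,\Delta}(x)\ge\frac{\exp(-4(\varepsilon_{t+\Delta}+\delta_{t+\Delta}))}{1+C\Delta^2}.\tag{2}$$

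## 3 EFFECTIVE SAMPLE SIZE FROM SINGLE-SITE ERRORS

The *score error* on a time interval is

$$\eta=\sup_u\max_{z,i,v}\big|\log s^\star_{i,u}(v,z)-\log s^\psi_{i,u}(v,z)\big|.$$

It satisfies $\eta\le2\sup_u\varepsilon_u$, and can be smaller by a factor $d$ (Section 4.1).

### 3.1 A sharp bound for the Euler proposal

Fix a step and a starting state $x$, and let $\eta$ be the score error on $[t,t+\Delta)$. Choose $K\ge e^\eta$ such that the following hold for all $u$ in this interval and all $z,i,w$.

- **(R1) Site rates:** $\lambda^\psi_{i,u}(z)\le K$.
- **(R2) Influence:** $\sum_{j\ne i}\sum_{v\neq z^j}|r^\psi_{j,u}(v\mid z^{i\to w})-r^\psi_{j,u}(v\mid z)|\le K$.
- **(R3) Time regularity:** $\sum_{v\ne x^i}|r^\psi_{i,u}(v\mid x)-r^\psi_{i,t}(v\mid x)|\le K(u-t)$.
- **(R4) Nonzero rates:** each $r^\psi_{i,t}(v\mid x)$ is either zero or at least $1/K$.

For a fixed model, twist and time $t$, some finite $K$ always works. These conditions therefore only name the constants. They allow zero rates, and they allow dense interactions of strength $O(1/d)$ with $K$ independent of $d$.

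**Theorem 1.** *Let $C=13V^2K^{10}$. If $\Delta\le1/(5V^2K^5)$, then*

$$\mathrm{ESS}_{t,\Delta}(x)\ge\exp\Big(-\Delta\,\lambda^\psi_t(x)\,(e^\eta-1)^2-Cd\Delta^2\Big).\tag{3}$$

*Moreover, $p^\star$ gives mass at most $Cd\Delta^2$ to the states with $q(y)=0$.*

Appendix B.1 contains the proof. The admissible step size does not involve $d$, so many sites may jump in one step.

**Comparison with (2).** Put $\bar\varepsilon=\varepsilon_{t+\Delta}+\delta_{t+\Delta}$. The log-twist error at time $(t+\Delta)^-$ is at most $\bar\varepsilon$. For a fixed model, Lipschitz continuity then gives $\eta\le2\bar\varepsilon+O(\Delta)$, and hence

$$-\log\mathrm{ESS}_{t,\Delta}(x)\le\Delta\,\lambda^\psi_t(x)\,(e^{2\bar\varepsilon}-1)^2+O(\Delta^2).$$

This implies (2) for small $\Delta$, and replaces its loss $4\bar\varepsilon$ by $O(\Delta\bar\varepsilon^2)$.

**Whole trajectories.** Suppose that $K$ and $\eta$ are valid for all states and all steps of a grid with mesh $\Delta$. Conditioning on one step at a time gives

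$$\text{path ESS}\ge\exp\big(-dT\,[K(e^\eta-1)^2+C\Delta]\big).$$

The path ESS thus stays bounded below when $\eta=O((dT)^{-1/2})$ and $\Delta=O((dT)^{-1})$.

### 3.2 An exact local correction

To tolerate an error that does not shrink with $d$, the proposal must change. Consider an undirected graph on the sites whose closed neighborhoods $N(i)\ni i$ have size at most $D$. We assume:

- **(L1) Locality:** $r_{i,t}(v\mid z)$, $s^\psi_{i,t}(v,z)$ and $G_k(z^{i\to v})/G_k(z)$ depend on $z$ only through the sites in $N(i)$.
- **(L2) Site rates:** $\lambda^\psi_{i,t}(z)\le\Lambda$.

No mixing condition or lower bound on the rates is imposed. From now on, $\eta$ is the score error on $[0,T]$.

**Theorem 2.** *Assume (L1), (L2) and*

$$\eta\le\frac{1}{8D}\,e^{-48D^2\Lambda T}.\tag{4}$$

*For every $t$ and $x$, the call $\mathrm{Run}(t,T,x,\varnothing)$ of Algorithm 1 terminates almost surely. It returns a trajectory whose law is exactly $P^\star(\cdot\mid Z_t=x)$, so its path ESS equals one. Its expected number of local operations is at most $6D\Lambda Td$.*

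Appendix B.2 contains the proof. The cost is within an absolute constant of the cost of simulating the uncorrected twisted process by thinning at rate $\Lambda$.

**A computable proxy.** The missing factor in the twisted rates is $g_t(z,i,v)=s^\star_{i,t}(v,z)/s^\psi_{i,t}(v,z)$. For $z'=z^{i\to v}$, define

$$A_u=\sum_{j\in N(i)}\big[(\lambda^\psi_{j,u}-\lambda_{j,u})(z')-(\lambda^\psi_{j,u}-\lambda_{j,u})(z)\big],$$

$$\hat g_t(z,i,v)=\frac{\exp\big(\int_t^TA_u\,du\big)}{s^\psi_{i,t}(v,z)}\prod_{\tau_k>t}\frac{G_k(z')}{G_k(z)}.\tag{5}$$

This involves only known quantities. It depends only on the sites in $B(i)=\bigcup_{j\in N(i)}N(j)$, of which there are at most $D^2$. Set

$$\mu=8D^2\Lambda,\qquad\kappa=\frac{e^{-5\mu T}}{4D},\qquad b(t)=\kappa e^{\mu(T-t)}\le\tfrac14 .$$

We prove Theorem 2 under the condition

$$|\hat g_t(z,i,v)-1|\le\kappa\quad\text{for all }t,z,i,v.\tag{6}$$

It follows from (4), and it can be checked without knowing $h^\star$.

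**Algorithm 1 (corrected proposal).** Every call uses fresh randomness. When all the rates in a draw of $w$ vanish, $w$ is any value other than the current one.

> **Run**$(t,u,z,B)$. Start from $y=z$ at time $t$. Give each site $j\notin B$ a Poisson clock of rate $2\Lambda$. When $j$ rings at a time $a\le u$, draw $w\propto r^\psi_{j,a}(\cdot\mid y)$ and set $y^j\leftarrow w$ with probability $\lambda^\psi_{j,a}(y)\,\mathrm{Ratio}(a,y,j,w)/(2\Lambda)$.
>
> **Ratio**$(t,z,i,v)$. With probability $b(t)$, return $1+\mathrm{Coin}(t,z,i,v)$. Otherwise return $1$.
>
> **Coin**$(t,z,i,v)$.
> 1. Draw $u-t$ from the exponential law of rate $\mu$. If $u\ge T$, return $(\hat g_t(z,i,v)-1)/\kappa$.
> 2. Let $y$ be the final state of $\mathrm{Run}(t,u,z,B(i))$. Put $y_+=y^{i\to v}$ and $y_-=y$.
> 3. Draw $j\in B(i)$ and $\sigma\in\{+,-\}$ uniformly, and then $w\propto r^\psi_{j,u}(\cdot\mid y_\sigma)$.
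> 4. Return
> $$\sigma\,\frac{\hat g_t(z,i,v)}{\hat g_u(z,i,v)}\,\frac{2|B(i)|\,\lambda^\psi_{j,u}(y_\sigma)}{\mu}\,\mathrm{Coin}(u,y_\sigma,j,w)\,\mathrm{Ratio}(u,y,i,v).$$

**Lazy evaluation.** The outermost Run is executed forward in time on a stored configuration. The Runs in step 2 are evaluated only where they are read. To read a site, find its last earlier ring. If there is none, read the input $z$. Otherwise resolve that ring, which triggers further reads, and store the outcome.

A *local operation* is a read of a stored coordinate, a look-up of a last ring, or a bounded number of random draws and evaluations of one site's rates and of (5). We assume exact real arithmetic, including the one-dimensional integral in (5).

### 3.3 A matching computational barrier

The exponential dependence on $T$ in (4) is a property of the inference problem.

**Theorem 3.** *There are absolute constants $c,T_0>0$ with the following property. Fix $T\ge T_0$. Consider the models with $V=2$, $D=5$, $\Lambda=1$, a deterministic initial state and one product potential at time $T$, for which the twist $h^\psi\equiv1$ satisfies (L1), (L2) and*

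$$\eta\le e^{-cT}.$$

*Unless $\mathrm{NP}=\mathrm{RP}$, no randomized algorithm with expected time polynomial in $d$ samples $Z_T$ under $P^\star$, within total variation $1/4$, for all these models.*

Appendix B.3 contains the proof. Importance resampling from $O(1/\mathrm{ESS})$ trajectories achieves this accuracy (Agapiou et al., 2017, Theorem 2.1). So no polynomial-time proposal with polynomial-time computable weights has an inverse-polynomial path ESS on this class.

For these values of $V,D,\Lambda$, Theorems 2 and 3 show that the largest score error that can be tolerated in all dimensions is $e^{-\Theta(T)}$.

## 4 EXAMPLES

In the first two examples, sites are binary and start at $0$, and all potentials equal one. Thus $h^\star\equiv1$.

### 4.1 Independent sites

Let each site jump from $0$ to $1$ at rate one, and take $h^\psi(z)=\exp(-\eta\sum_i(z^i-\frac12))$. The score error is $\eta$, while $\varepsilon_t=\eta d/2$. With $p=1-e^{-\Delta}$ and $q=\Delta e^{-\eta}$,

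$$-\log\mathrm{ESS}=d\log\Big(1+\frac{(p-q)^2}{q(1-q)}\Big)=\Delta\lambda^\psi_t(0)(e^\eta-1)^2+O(d\Delta^2).$$

The first term of (3) is therefore exact, including its constant.

Now simulate the twisted process exactly on $[0,T]$. By data processing, the path ESS is at most the ESS of the endpoint, which is at most

$$\big(1+4(e^{-Te^{-\eta}}-e^{-T})^2\big)^{-d}\le e^{-c_T\eta^2d}$$

for $\eta\le1$ and some $c_T>0$. The uncorrected proposal thus needs $\eta=O(d^{-1/2})$. Theorem 2 applies here with $D=\Lambda=1$ and a constant $\eta$.

### 4.2 Coupled pairs

Take $d/2$ independent pairs and $h^\psi\equiv1$, so that $\eta=0$. In each pair, the first site jumps to $1$ at rate one, and the second at rate $\alpha+z^1$. For one pair, $q(1,1)=\alpha\Delta^2$ and $p^\star(1,1)=(\alpha+\frac12)\Delta^2+O(\Delta^3)$. The other states contribute $O(\Delta^3)$ to the $\chi^2$ divergence. Hence

$$-\log\mathrm{ESS}=\frac{d\Delta^2}{8\alpha}+O_\alpha(d\Delta^3).$$

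The second term of (3) has the right order. At fixed $\Delta$, the ESS tends to zero as $\alpha\downarrow0$, because $q(1,1)\to0$ while $p^\star(1,1)$ does not. The constants in both (2) and (3) must therefore depend on the smallest nonzero rate.

### 4.3 Checking the correction condition

For $h^\psi\equiv1$, formula (5) reduces to the product of potential ratios. Condition (6) then holds for arbitrary bounded local dynamics, provided each site is observed weakly enough.

Strong observations are also allowed. Suppose that the twist has bounded local scores and is exact for some local reference model, such as uncoupled chains. Then $\hat g\equiv1$ for that model, by Lemma 4 below. By (5), condition (6) survives local perturbations of all rates and potential ratios, of a size independent of $d$.

## 5 CONCLUSIONS

On a fixed horizon, a twist with errors spread over all sites needs per-site accuracy $O(1/d)$ for (2) to stay bounded below, even over one step. We have shown that the same proposal tolerates order $d^{-1/2}$ over whole trajectories. A local correction tolerates a constant, whose optimal order is $e^{-\Theta(T)}$.

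Like (2), our guarantees are conditional on the starting state. Theorem 2 needs local scores, which a general neural twist need not have. Its constants are not optimized, and we have not tested the algorithm numerically. The best constant in the exponent remains open, as does the threshold on lattices.

## A Background

**Sampling with approximate look-ahead functions.** The model, the Euler proposal and the incremental ESS are those of Migliorini and Smyth (2026). Rohatgi et al. (2025), Zhu and Lu (2026) and Golowich et al. (2026) give guarantees that are polynomial in the horizon. These depend on errors of the full value function, or on divergences between full intermediate distributions. In the example of Section 4.1, the corresponding ratios and $\chi^2$ divergences are exponential in $d$. For jump processes, the particle bound of Ren et al. (2026) is exponential in the integrated oscillation of the global residual potential. Those works do not assume locality, which is what Theorem 2 exploits.

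**Related work.** The first-order term in (3) comes from the classical Hellinger-process calculation for path measures (Jacod and Shiryaev, 2003). Hartmann and Richter (2024) give related bounds for diffusions. The new content of Theorem 1 is its control of the Euler kernel, at step sizes independent of $d$ and with zero rates allowed.

Rebeschini and van Handel (2015) and Rimella and Whiteley (2022) obtain approximate local marginals with dimension-free error under mixing conditions. Sturlaugson and Sheppard (2014) show that inference in continuous-time Bayesian networks is NP-hard in general. Theorem 3 shows that hardness persists when an exponentially accurate twist is supplied.

Algorithm 1 draws on thinning (Lewis and Shedler, 1979), branching representations of nonlinear equations (Henry-Labordère et al., 2019), and lazy backward evaluation (Fernández et al., 2002; Anand and Jerrum, 2022). Correcting a local approximation by a recursively sampled sign appears for static spin systems in arXiv:2612.19537. Our additions are the local equation for posterior scores in Lemma 4, and a recursion that simulates the unknown posterior dynamics appearing in that equation.

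## B Proofs

### B.1 Proof of Theorem 1

Shift time so that the step is $[0,\Delta]$. Write

$$a_i(v)=r^\psi_{i,0}(v\mid x),\quad a_i=\sum_{v\ne x^i}a_i(v),\quad a=\sum_ia_i,\quad\xi=e^\eta-1,\quad c_0=3K^2V^2.$$

Then $\lambda^\star_{i,u}\le K^2$ and $(c_0+5K^5)\Delta\le1$.

**Step 1: Lifting the Euler kernel to paths.** On paths of site $i$ started at $x^i$, let $\nu_i$ be counting measure on jump values times Lebesgue measure on ordered jump times. With respect to $\nu=\bigotimes_i\nu_i$, the posterior path has density

$$f=\prod_{\text{jumps}}r^\star\cdot\exp\Big(-\int_0^\Delta\sum_i\lambda^\star_{i,u}\,du\Big).$$

Define $m=\prod_im_i$, where

$$m_i=\begin{cases}e^{-\Delta a_i-c_0\Delta^2}&\text{if site }i\text{ does not jump},\\ a_i(v)e^{-c_0\Delta}&\text{if it jumps exactly once, to }v,\\ 1&\text{if it jumps at least twice}.\end{cases}$$

Paths with at least two jumps have $\nu_i$-measure at most $V^2\Delta^2$. So the $m_i$-mass of the paths ending at $x^i$ is at most

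$$e^{-\Delta a_i-c_0\Delta^2}+V^2\Delta^2\le1-\Delta a_i-(c_0-2K^2-V^2)\Delta^2\le q_i(x^i).$$

If $a_i(v)>0$, then by (R4) the mass of the paths ending at $v$ is at most

$$\Delta a_i(v)(1-c_0\Delta/2)+V^2\Delta^2\le q_i(v).$$

If $q(y)>0$, it follows that $m$ is positive on the paths ending at $y$ and has total mass at most $q(y)$ there. Cauchy–Schwarz on each such set of paths gives

$$\mathrm{ESS}^{-1}\le\int_{\{q(Z_\Delta)>0\}}\frac{f^2}{m}\,d\nu.\tag{7}$$

**Step 2: A linear backward equation.** Call a site *fresh* if it has not jumped. Call it *pending* if it has jumped exactly once, to a value $v$ with $a_i(v)=0$. Let $n$ count the sites that are not fresh, and let $p$ count the pending sites.

Attach a factor $J$ to every jump. For the first jump of site $i$ to a value with $a_i(v)>0$, put $J=1/a_i(v)$. For every other jump put $J=K$. The factors of a site that jumps at least twice multiply to at least one. A path that ends with a pending site has $q(Z_\Delta)=0$. The right side of (7) is therefore at most

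$$\int f^2\prod_{\text{jumps}}J\cdot\Theta\,d\nu,\qquad\Theta=e^{\Delta a+c_0d\Delta^2+c_0\Delta n}\,\mathbf 1\{p=0\},$$

with $n$ and $p$ taken at time $\Delta$.

Enlarge the state by recording which sites are fresh or pending. The last integral is the value, at time $0$ and the initial state, of the solution of $(\partial_u+\mathcal A_u)w=0$ with $w_\Delta=\Theta$. Here

$$\mathcal A_uw=\sum_{\text{possible jumps}}\big[(r^\star)^2J\,w(\text{new state})-2r^\star w(\text{current state})\big].$$

This finite matrix has nonnegative off-diagonal entries. Hence $w\le W$ for any $W$ with $W_\Delta=\Theta$ and $(\partial_u+\mathcal A_u)W\le0$.

**Step 3: A supersolution.** Put $\gamma_u=e^{c_0\Delta+5K^5(\Delta-u)}$ and, with $0^0=1$,

$$W_u=\exp\big(ua+c_0d\Delta^2+(\Delta-u)(\xi^2a+C_1d\Delta)\big)\,\gamma_u^{\,n}\,\big(K^5(\Delta-u)\big)^p,$$

where $C_1$ is chosen below. Then $W_\Delta=\Theta$, and for $u<\Delta$,

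$$\partial_u\log W=\sum_ia_i-\xi^2a-C_1d\Delta-5K^5n-\frac p{\Delta-u}.$$

We group each $a_i$ with the terms of $\mathcal A_uW/W$ that belong to site $i$, and use $\sum_v(r^\star)^2\le K^4$.

- A site that is neither fresh nor pending contributes at most $K+K^5\le2K^5$.
- A pending site contributes at most $K+1/(\Delta-u)$.
- A fresh site contributes at most
$$\sum_{v:\,a_i(v)>0}\frac{(r^\star_{i,u}(v\mid z)-a_i(v))^2}{a_i(v)}+K^5(\gamma_u-1)+K^{10}\gamma_u\Delta .$$

In the third case, the last two terms total at most $C_2\Delta$, where $C_2=2K^5(c_0+5K^5)+3K^{10}$.

For a fresh site put $e_{iv}=|r^\psi_{i,u}(v\mid z)-a_i(v)|\le K$. Then $|r^\star_{i,u}(v\mid z)-a_i(v)|\le\xi a_i(v)+Ke_{iv}$. By (R4), each summand above is at most $\xi^2a_i(v)+3K^4e_{iv}$. The state $z$ is reached from $x$ by changing at most $n$ sites, none of them fresh. So (R2) and (R3) give

$$\sum_{i\text{ fresh}}\sum_ve_{iv}\le K(n+d\Delta).\tag{8}$$

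Adding all contributions,

$$\frac{(\partial_u+\mathcal A_u)W}{W}\le(2+3-5)K^5n+(C_2+3K^5-C_1)\,d\Delta .$$

This vanishes for $C_1=C_2+3K^5$. Thus $\mathrm{ESS}^{-1}\le\exp(\Delta\xi^2a+(c_0+C_1)d\Delta^2)$. Since $c_0+C_1\le13V^2K^{10}$, we obtain (3).

**Step 4: Mass outside the support.** If $q(Z_\Delta)=0$, then some site jumps twice, or some fresh site jumps to a value with $a_i(v)=0$. The first event has probability at most $dK^4\Delta^2/2$. By (8), jumps of the second kind have total rate at most $K^2(n+d\Delta)$, and $\mathbb E n\le dK^2\Delta$. The total probability is at most $3K^4d\Delta^2\le Cd\Delta^2$. ∎

### B.2 Proof of Theorem 2

Fix $i$ and $v$. Write $B=B(i)$ and $z'=z^{i\to v}$, and omit the arguments $i,v$. Put $\varphi=g/\hat g$ and

$$R_u(z)=\sum_{j\in B}\big[(\lambda^\star_{j,u}-\lambda^\psi_{j,u})(z')-(\lambda^\star_{j,u}-\lambda^\psi_{j,u})(z)\big].$$

For every configuration $y$,

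$$(\lambda^\star_{j,u}-\lambda^\psi_{j,u})(y)=\sum_wr^\psi_{j,u}(w\mid y)\,\big(g_u(y,j,w)-1\big).\tag{9}$$

Let $E(u)=\max|g_u-1|$, the maximum being over all arguments. Then (9) gives $|R_u|\le\mu E(u)/4$.

Let $Y$ start from $z$ at time $t$. It moves with the posterior rates outside $B$, and the sites of $B$ stay frozen. Denote its generator by $L^B_u$.

**Lemma 4.** *Under (L1),*

$$\varphi_t(z)=\mathbb E\exp\Big(\int_t^TR_u(Y_u)\,du\Big),\tag{10}$$

$$g_t(z)-1=\hat g_t(z)-1+\hat g_t(z)\int_t^T\mathbb E\big[R_u(Y_u)\varphi_u(Y_u)\big]\,du.\tag{11}$$

*If (L2) also holds, then (4) implies (6), and (6) implies $E(t)\le b(t)$ for all $t$.*

*Proof.* Write $s(z)=h^\star_t(z')/h^\star_t(z)$. By (1),

$$\partial_ts=-s\sum_j\big[(\lambda^\star_j-\lambda_j)(z')-(\lambda^\star_j-\lambda_j)(z)\big].$$

For $j\notin B$, the prior rates of $j$ agree at $z$ and $z'$. Hence $s(z)\,r^\star_j(w\mid z')=r^\star_j(w\mid z)\,s(z^{j\to w})$, and these sites together contribute $-L^Bs$.

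The sites in $B$ contribute $-(A+R)s$, because $\lambda^\psi_j-\lambda_j$ takes the same value at $z$ and $z'$ when $j\notin N(i)$.

The function $\hat s=\hat g\,s^\psi$ depends only on the sites in $B$ and satisfies $\partial_t\hat s=-A\hat s$. At each observation it jumps by the same factor as $s$. So $\varphi=s/\hat s$ is continuous in time, and between observations

$$\partial_t\varphi+L^B\varphi+R\varphi=0,\qquad\varphi_T=1.$$

The Feynman–Kac formula gives (10). Duhamel's formula, multiplied by $\hat g_t(z)$, gives (11).

Under (4) we have $E\le2\eta$. By (10),

$$|\log\hat g|\le|\log g|+|\log\varphi|\le\eta(1+\mu T/2)\le\eta e^{\mu T}\le\kappa/2,$$

which yields (6).

Now assume (6), and suppose that $\varphi\le3$ on $[t,T]$ for all arguments. Since $\hat g\le5/4$, equation (11) gives $E(t')\le\kappa+\mu\int_{t'}^TE(u)\,du$ for $t'\in[t,T]$. By Gronwall's inequality, $E\le b$ on $[t,T]$. Consequently $\varphi\le(5/4)/(3/4)=5/3$ there. As $\varphi$ is continuous and $\varphi_T=1$, the supposition extends to $[0,T]$. ∎

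We next truncate the recursion. Let $\mathrm{Coin}_0$ return the exact value $(g_t-1)/b(t)$, at unit cost. Let $\mathrm{Coin}_{n+1}$ be Coin with every nested call replaced by $\mathrm{Coin}_n$, including the calls made through Run and Ratio. Let $\mathrm{Run}_n$ and $\mathrm{Ratio}_n$ use $\mathrm{Coin}_n$. These routines serve only in the analysis.

**Lemma 5.** *Under (6), for every $n$, $\mathrm{Coin}_n$ lies in $[-1,1]$ and has mean $(g_t-1)/b(t)$. Moreover, $\mathrm{Run}_n$ moves the unfrozen sites with the posterior rates.*

*Proof.* Suppose the claim about $\mathrm{Coin}_n$ holds, as it does for $n=0$ by Lemma 4. Then $\mathrm{Ratio}_n$ lies in $[0,2]$ and has mean $g$. The acceptance probabilities in $\mathrm{Run}_n$ are valid, and its jump rates are $r^\psi g=r^\star$.

Consider $\mathrm{Coin}_{n+1}$. Step 1 returns a value in $[-1,1]$ by (6). Step 4 returns a value of modulus at most $\frac53\cdot\frac{2D^2\Lambda}{\mu}\cdot2\le1$.

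Step 1 returns with probability $e^{-\mu(T-t)}=\kappa/b(t)$, so it contributes $(\hat g_t-1)/b(t)$ to the mean. On $(t,T)$ the time $u$ has density $\mu b(u)/b(t)$, and given $u$ the state $y$ has the law of $Y_u$. Since $B$ is frozen, $\hat g_u(y)=\hat g_u(z)$. The two calls in step 4 are conditionally independent. By (9), the mean of step 4 given $(u,y)$ is

$$\frac{\hat g_t(z)}{\hat g_u(y)}\cdot\frac{R_u(y)}{\mu\,b(u)}\cdot g_u(y)=\frac{\hat g_t(z)R_u(y)\varphi_u(y)}{\mu\,b(u)}.$$

Integrating and applying (11) completes the induction. ∎

**Lemma 6.** *For every $n$, the expected cost of the outermost $\mathrm{Run}_n$ is at most $6D\Lambda Td$.*

*Proof.* The *skeleton* consists of the clocks, the decisions in Ratio, and the draws of $u,j,\sigma$ in Coin. It is generated without looking at any configuration.

We overcount the cost in two ways. A ring of a lazy Run is charged again each time it is read, with the same random variables. A read of $y_+$ is always charged as a read of $y$. The resulting tree of operations, including the sites that are read, depends only on the skeleton.

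Let $Q_n(t)$ be the largest expected cost of $\mathrm{Coin}_n$ at time $t$, when a read of its input costs one. Suppose instead that the input comes from an independent skeleton, and that each site can be read at expected cost at most $M\ge1$. By independence, the expected cost is then at most $MQ_n(t)$.

We show by induction that

$$Q_n(t)\le\bar Q(t):=3D^2e^{4\mu(T-t)}-D.$$

This holds for $n=0$. The choice of $\kappa$ gives $b\bar Q\le D$.

Let $M(t,u)$ be the largest expected cost of reading one site at time $u$ from a lazy $\mathrm{Run}_n$ started at $t$. The look-up and a possible read of the input cost at most two. The time $a$ of the last ring has density at most $2\Lambda$. Given $a$, the skeleton before $a$ has its unconditioned law and is independent of the calls attached to that ring. Resolving the ring takes at most $D$ reads, one further operation and, with probability $b(a)$, a call of $\mathrm{Coin}_n$. Therefore

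$$M(t,u)\le2+\int_t^u2\Lambda\big(D+1+b(a)\bar Q(a)\big)M(t,a)\,da\le2+6D\Lambda\int_t^uM(t,a)\,da .$$

Apply this first to chains of rings of bounded length, and then let the bound on the length increase. This gives $M(t,u)\le2e^{6D\Lambda(u-t)}\le2e^{\mu(u-t)}$.

A call of $\mathrm{Coin}_{n+1}$ reads $B(i)$ from its input. If $u<T$, it also reads $N(j)$ from the lazy Run and makes at most two calls of $\mathrm{Coin}_n$ on it. Hence

$$\begin{aligned}Q_{n+1}(t)&\le D^2+1+\int_t^T\mu e^{-\mu(u-t)}\big(D+1+2\bar Q(u)\big)M(t,u)\,du\\&\le2D^2+4\mu\int_t^T\big(D+\bar Q(u)\big)\,du=3D^2e^{4\mu(T-t)}-D^2\le\bar Q(t).\end{aligned}$$

The outermost Run has at most $2\Lambda Td$ rings on average. Each has expected cost at most $D+1+b\bar Q\le3D$. ∎

**Conclusion of the proof.** Run Algorithm 1 and all its truncations with the same random variables. The truncated trees of operations increase to the full tree. By Lemma 6 and monotone convergence, the full tree has expected size at most $6D\Lambda Td$, so it is almost surely finite.

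When its calls of Coin are nested at most $n$ deep, Algorithm 1 and $\mathrm{Run}_n$ return the same trajectory. The probability of this event tends to one. By Lemma 5, each $\mathrm{Run}_n(t,T,x,\varnothing)$ has law $P^\star(\cdot\mid Z_t=x)$. So Algorithm 1 has this law as well. ∎

### B.3 Proof of Theorem 3

We use two known facts.

1. Max-Cut is APX-hard on cubic graphs (Alimonti and Kann, 2000). Thus there is $\gamma>0$ for which the following is NP-hard. Given a cubic graph with $n$ vertices and edge set $\mathcal E$, find a bipartition that leaves at most $\mathrm{OPT}+\gamma|\mathcal E|$ edges uncut, where $\mathrm{OPT}$ is the minimum.
2. The sum of $k$ bits can be compared with an $O(\log k)$-bit integer by a circuit of fan-in two and depth $O(\log k)$ (Wegener, 1987). Unfolding it into a formula and copying the inputs along binary trees gives fan-out two, polynomial size and logarithmic depth.

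The construction spreads each vertex over many sites, so that no single site has much effect on $h^\star$.

**Step 1: The sites.** Let $\beta=\lceil16/\gamma\rceil$, let $\ell\ge\max(4,2\beta)$ be a power of two, and put $k=16\ell^2$.

Each vertex has $k$ *source* sites. Each edge $ab$ has $\ell$ disjoint *testers*. A tester consists of $k$ *input* sites for each endpoint, *seed* sites that encode $U_a,U_b\in\{1,\dots,\ell\}$, and the *gates* of a circuit of depth $O(\log\ell)$. If $S_a$ is the sum of the inputs for $a$, the circuit computes

$$\sigma_a=\mathbf 1\{S_a\ge(k-\ell)/2+U_a\}.$$

It computes $\sigma_b$ likewise, and outputs $\mathbf 1\{\sigma_a=\sigma_b\}$.

Each source is the root of a binary tree of depth $O(\log\ell)$. The leaves of this tree are the corresponding inputs of the $3\ell$ testers at its vertex. All fan-ins and fan-outs are at most two, so we may take $D=5$. There are $d=n\,\mathrm{poly}(\ell)$ sites, all initially zero. The potential at time $T$ is

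$$G(z)=\prod_{\text{testers}}\big(1-\beta z^{\mathrm{output}}/\ell\big).$$

**Step 2: The dynamics.** Split $[0,T]$ into four equal phases. Each site is active in one phase. There its clock has a tent-shaped intensity of height one and integral $T/8$. At a ring:

- in phase 1, a source becomes a fair bit;
- in phase 2, a non-root tree site copies its parent;
- in phase 3, a seed becomes a fair bit;
- in phase 4, a gate recomputes its value.

The rates are local and Lipschitz, and $\Lambda=1$.

In phases 2 and 4, call a site *settled* from its first ring after all its parents active in that phase have settled. From then on it holds the correct value. In units of integrated intensity, the successive delays are independent standard exponentials. Along a directed path of length $m$, their sum exceeds $T/8$ with probability at most $2^me^{-T/16}$.

The trees of one vertex, and the circuit of one tester, contain $\mathrm{poly}(\ell)$ paths, each of length $O(\log\ell)$. By a union bound, there is an absolute $C_0$ such that, for $T\ge C_0\log\ell$, each of the following events has probability at least $1-1/\ell$:

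- for a given vertex, all its sources ring and all its trees settle;
- for a given tester, all its seeds ring and all its gates settle.

These events depend only on the clocks. We take $\ell$ to be the largest power of two with $C_0\log\ell\le T$, and take $T_0$ large.

Under uniform seeds, $\sigma_a=1$ has probability

$$\pi(S_a)=\min\Big\{1,\max\Big\{0,\frac{S_a-(k-\ell)/2}{\ell}\Big\}\Big\}.$$

After time $T/2$ the testers evolve independently. So for $T/2\le t<T$,

$$h^\star_t(z)=\prod_{\text{testers }j}\big(1-\beta p_{j,t}(z)/\ell\big),\tag{12}$$

where $p_{j,t}(z)$ is the probability that tester $j$ finally outputs one. It depends only on the sites of that tester. For every state $z$,

$$\big|p_{j,T/2}(z)-\pi(S_a)\pi(S_b)-(1-\pi(S_a))(1-\pi(S_b))\big|\le1/\ell.\tag{13}$$

**Step 3: The score error.** The map $p\mapsto\log(1-\beta p/\ell)$ is $(2\beta/\ell)$-Lipschitz on $[0,1]$. For $t\ge T/2$, changing one site affects at most one factor of (12). It changes $\log h^\star_t$ by at most $2\beta/\ell$.

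For $t<T/2$, run the prior from two states that differ at one site, using the same clocks and bits until time $T/2$.

- If the site is a seed or a gate, the two states still differ only there, and the previous bound applies.
- Otherwise they differ only within one tree, and so in at most one input of each of $3\ell$ testers. By (13), each affected $p_{j,T/2}$ changes by at most $3/\ell$.

In both cases the two values of $\log h^\star_{T/2}$ differ by at most $18\beta/\ell$, for every realization. Since $h^\star_t(z)=\mathbb E_P[h^\star_{T/2}(Z_{T/2})\mid Z_t=z]$, the same bound holds at time $t$. The twist $h^\psi\equiv1$ therefore has

$$\eta\le18\beta/\ell\le36\beta e^{-T/C_0}\le e^{-cT},\qquad c=1/(2C_0).$$

**Step 4: The posterior finds a good cut.** Let $\omega$ be the final values of the sources. Let $\pi_a$ be $\pi$ evaluated at the sum of the sources of vertex $a$, and put

$$H(\omega)=\sum_{ab\in\mathcal E}\big[\pi_a\pi_b+(1-\pi_a)(1-\pi_b)\big].$$

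Let $F$ count the vertices whose trees do not all settle. Under the prior, these failures are independent of each other and of $\omega$, and each has probability at most $1/\ell$. Use (12), (13) and the inequality $|\log(1-x)+x|\le x^2$ for $0\le x\le\frac12$ to get

$$\big|\log h^\star_{T/2}(Z_{T/2})+\beta H(\omega)\big|\le3\beta F+|\mathcal E|(\beta+\beta^2)/\ell .$$

Also $\mathbb Ee^{3\beta F}\le\exp(ne^{3\beta}/\ell)$, and $\mathbb Ee^{-3\beta F}\ge e^{-3\beta n/\ell}$ by Jensen's inequality. For $T_0$ large it follows that

$$\big|\log\mathbb E_P[G(Z_T)\mid\omega]+\beta H(\omega)\big|\le n.\tag{14}$$

A sum of $k$ fair bits has point masses at most $1/\sqrt k=1/(4\ell)$. So each of the events $\pi_a=0$ and $\pi_a=1$ has prior probability at least $\frac38(1-1/\ell)\ge\frac14$, independently across vertices. In particular $P(H=\mathrm{OPT})\ge4^{-n}$. With (14) and $|\mathcal E|=3n/2$,

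$$P^\star\big(H>\mathrm{OPT}+\gamma|\mathcal E|/4\big)\le4^ne^{2n-3\beta\gamma n/8}\le(4e^{-4})^n\le\tfrac14.$$

A sampler with total variation error at most $1/4$ thus returns, with probability at least $1/2$, an $\omega$ with $H(\omega)\le\mathrm{OPT}+\gamma|\mathcal E|/4$.

Put each vertex $a$ on side one independently with probability $\pi_a$. The number of uncut edges has mean $H(\omega)$ and is never below $\mathrm{OPT}$. By Markov's inequality, it is at most $\mathrm{OPT}+\gamma|\mathcal E|$ with conditional probability at least $3/4$.

Since $T$ is fixed, $d=O(n)$. Repeating the procedure and keeping the best cut solves the problem in fact 1 in randomized polynomial time. This gives $\mathrm{NP}\subseteq\mathrm{BPP}$, and hence $\mathrm{NP}=\mathrm{RP}$. ∎
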